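\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exponential Consistency in Polynomial Time:\\ A Dichotomy for Generalized Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convexity of the loss yields both exponential tail bounds and efficient algorithms for M-estimators, but the usual losses for generalized linear mixed models are not convex when the variance components are unknown. We determine for which responses this obstacle can be removed. The setting is that of independent clusters, Gaussian random effects, known dispersion, a smooth link, and linear predictors with bounded means and variances. The design is arbitrary, and the numbers of fixed and random effects may grow. If the response takes at least three values, we construct an exactly Fisher consistent loss that is convex in monomials of bounded degree in all the parameters. It gives an exponentially consistent estimator that runs in polynomial time. If the response is binary, with the logit, probit or complementary log-log link, this is impossible unless $\mathrm{NP}=\mathrm{RP}$. More precisely, there are correctly specified, identifiable models with many random slopes in which the maximum likelihood estimator is exponentially consistent, yet estimating a single regression coefficient from polynomially many clusters is NP-hard under randomized reductions. Binary models whose random-effect covariates are constant within clusters remain tractable.
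\end{abstract}

\textbf{Keywords:} M-estimators, Generalized linear mixed models, Exponential consistency, Convex loss, Variance components, Computational complexity.

\section{Introduction}

Generalized linear mixed models (GLMMs) are the standard regression models for clustered counts, proportions and binary outcomes. They are fitted by maximizing a likelihood or an approximation to it \citep{breslow,mcculloch}, by matching moments \citep{jiang98}, or, with many covariates, by penalized likelihood \citep{schelldorfer}. The large-sample theory in fixed dimension is well developed \citep{jiang13,ekvall,jwb,gao}. However, it concerns a global optimum, or a suitable root, of a non-convex criterion, and it does not say whether this point can be found when there are many variance components. The same difficulty appears in the study of tail bounds. With the robust analysis of ultra-high dimensional data in view, \citet{bratsberg} extend the exponential bound of \citet{fansong} to M-estimators in GLMMs. They assume that the loss is convex in the regression coefficients. The estimated variance components are handled by a further hypothesis (their A.9), which is motivated by joint convexity and remains an assumption in their examples. Two questions are left open. Does a jointly convex loss exist? And where it does not, can any feasible procedure take its place?

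In this paper we show that the answers depend on whether the response is binary. We assume independent clusters, Gaussian random effects, known dispersion, a smooth link, and bounded means and variances of the linear predictors. For a response with at least three values, we show that a pairwise least squares criterion becomes convex in a polynomial parametrization whose degree does not depend on the sample size, the cluster size, the dimension or the design (Theorem \ref{thm:convex}). This gives exponential tail bounds for all the parameters, attained in polynomial time, with versions for contaminated responses and for exponentially many parameters of bounded $\ell_1$ norm (Theorem \ref{thm:tail}). For a binary response with any of the usual links, we construct designs with a growing number of random slopes on which no polynomial-time estimator succeeds unless $\mathrm{NP}=\mathrm{RP}$, although maximum likelihood does (Theorem \ref{thm:hard}). The computational difficulty of GLMMs is usually attributed to high-dimensional integrals, but the likelihood of our hard models with diagonal covariance contains only one-dimensional ones. For the logit and probit links, we also rule out convex losses of the above kind without any complexity assumption (Theorem \ref{thm:noconvex}).

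Several ideas come from learning theory. Polynomial approximation is a known way to relax non-convex problems \citep{sss,goel}, and our algorithm is related to that of \citet{kakade}. In the usual form of this relaxation the approximation leaves a bias, so the degree has to grow with the required accuracy. Here the error is absorbed exactly by a change of coordinates, and the degree stays fixed. Encoding a hard problem in the covariates goes back to \citet{pitt} and \citet{blum}. Likelihood maximization is known to be NP-hard for worst-case data in some latent variable models \citep{tosh}. In our result only the design is worst-case: the responses follow the model, and the conclusion applies to every estimator. We are not aware of an earlier hardness result for correctly specified GLMMs, or of a polynomial-time guarantee for general response families and designs.

\section{M-estimators for mixed models with many variance components}
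\label{sec:model}

We observe $n$ independent clusters of size $m\ge2$. The covariates $x_{ij}\in\R^p$ and $z_{ij}\in\R^q$ are treated as fixed. Given a random effect $u_i\sim N(0,G(\eta))$, the responses $y_{i1},\dots,y_{im}$ are independent, with densities
\begin{equation}
\exp\{y\,\psi(\theta_{ij})-b(\psi(\theta_{ij}))\},\qquad \theta_{ij}=x_{ij}^T\beta+z_{ij}^Tu_i,
\label{eq:family}
\end{equation}
with respect to a known measure $\nu$. The known smooth function $\psi$, with $\psi'>0$, specifies the link. The matrix $G(\eta)$ is either diagonal or unstructured, and $\eta$ lists its free entries. We write $\vt=(\beta,\eta)\in\R^d$ and $\Theta=\{\vt:G(\eta)\succeq0\}$, and denote the true value by $\vt_0\in\Theta$. The Euclidean norm is $|\cdot|$.

We will work with pairs of responses from the same cluster, indexed by $a=(i,j,j')$ with $j<j'$. The law of a pair depends only on the means, variances and covariance of its two linear predictors. These form a linear function of the parameter,
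\[
A_a\vt=\big(x_{ij}^T\beta,\ x_{ij'}^T\beta,\ z_{ij}^TGz_{ij},\ z_{ij'}^TGz_{ij'},\ z_{ij}^TGz_{ij'}\big).
\]
Fix cut points $c_1\le c_2$, put $f_\ell(\theta)=\Pr(y>c_\ell\mid\theta)$, and define
\[
T_a=\big(\one\{y_{ij}>c_1\},\ \one\{y_{ij}>c_2\},\ \one\{y_{ij'}>c_1\},\ \one\{y_{ij'}>c_2\},\ \one\{y_{ij}>c_1,\,y_{ij'}>c_1\}\big).
\]
Then $\E_\vt T_a=\Gamma(A_a\vt)$ for a map $\Gamma$ that does not depend on the design. Its first four coordinates are values of
\[
F_\ell(\mu,s)=\E f_\ell(\mu+\sqrt s\,\zeta),\qquad \zeta\sim N(0,1).
\]
For a response in $\{0,1\}$ we take $c_1=c_2=1/2$ and write $f$ and $F$ without subscripts.

For an array $w=(w_a)$, let $\|w\|_n^2$ be the average of $|w_a|^2$ over all pairs, with inner product $\langle\cdot,\cdot\rangle_n$. Maps such as $\Gamma$ act on arrays pair by pair. We measure errors in the linear predictors and in the fitted probabilities by
\[
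\Delta(\vt)=\|A\vt-A\vt_0\|_n,\qquad D(\vt)=\|\Gamma(A\vt)-\Gamma(A\vt_0)\|_n .
\]
For $0<\lambda\le1$, the model is called \emph{$\lambda$-identified} if $G(\eta_0)$ is positive definite and
\[
D(\vt)^2\ge\lambda\min\{1,|\vt-\vt_0|^2\}\qquad\text{for all }\vt\in\Theta .
\]
Finally, for $B>0$ we define the convex body
\[
\K=\{(\mu_1,\mu_2,s_1,s_2,s_{12}):\ |\mu_j|\le B,\ 0\le s_j\le B,\ s_{12}^2\le s_1s_2\}
\]
and the set $\Theta_B=\{\vt\in\Theta:A_a\vt\in\K\text{ for all }a\}$. In statements about running time the covariates are rational, and ``polynomial'' refers to the length of the input.

\subsubsection*{Example 1: Maximum likelihood estimator}
The maximum likelihood estimator (MLE) maximizes the marginal likelihood over $\Theta_B$. It serves as our statistical benchmark. We will see that its population criterion can have $2^q$ strict local optima, and that the same holds for the minimum density power divergence estimator (MDPDE) of \citet{basu}.

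\subsubsection*{Example 2: Pairwise least squares}
Another M-estimator minimizes $\|T-\Gamma(A\vt)\|_n^2$. It uses only bounded statistics and integrals of dimension at most two. The criterion is in general not convex in $\vt$, but it is the one that we will make convex.

\section{Main Results: Exponential Consistency in Polynomial Time}
\label{sec:main}

Our positive results use the following assumptions.

\begin{itemize}
\item[\textit{A.1}] We have $|x_{ij}^T\beta_0|\le B$ and $z_{ij}^TG(\eta_0)z_{ij}\le B$ for all $i,j$; that is, $\vt_0\in\Theta_B$.
\item[\textit{A.2}] The functions $f_1,f_2$ are infinitely differentiable, $f_1'>0$, and each of their derivatives grows at most exponentially. They can be evaluated at $\theta$ to accuracy $\epsilon$ in time polynomial in $1/\epsilon$ and $e^{|\theta|}$.
\item[\textit{A.3}] Either (i) $(f_2'/f_1')'>0$ on $\R$, or (ii) $z_{i1}=\dots=z_{im}$ for every $i$.
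\end{itemize}

Assumption A.1 restricts the linear predictors only, and the covariates themselves may be large or collinear. Assumption A.2 holds for the usual families and links. We show in Section \ref{sec:ill} that A.3(i) holds, for suitable cut points, whenever the response takes at least three values. Condition A.3(ii) allows binary responses. Under A.3(ii) the last three coordinates of $A_a\vt$ coincide. In that case we keep only one of them, delete the two coordinates of $T_a$ and $\Gamma$ that involve $c_2$, and take $\K=[-B,B]^2\times[0,B]$. This changes $\Delta$ by at most a factor $\sqrt3$. So in both cases $\Gamma$ maps a convex body $\K\subset\R^J$ into $\R^J$, with $J=5$ or $J=3$.

Below, $C$ and $c$ are positive constants that may change from line to line. In Theorems \ref{thm:convex} and \ref{thm:tail} they depend only on $f_1$, $f_2$ and $B$.

\begin{lemma}\label{lem:embed}
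Under A.2 and A.3, the map $\Gamma$ is smooth up to the boundary of $\K$, is injective on $\K$, and has an invertible Jacobian at every point of $\K$. Consequently $c|v-v'|\le|\Gamma(v)-\Gamma(v')|\le C|v-v'|$ on $\K$.
\end{lemma}

The proof is given in Appendix \ref{app:embed}.

\begin{theorem}[A convex loss]\label{thm:convex}
Suppose that A.2 and A.3 hold. There are a polynomial map $\pi:\R^J\to\R^J$ with rational coefficients and a $C^2$ map $e:\R^J\to\R^J$ with Lipschitz constant at most $1/5$, depending only on $f_1,f_2,B$ and the case of A.3, such that
\begin{equation}
\pi(v)+e(\pi(v))=\Gamma(v)\qquad\text{for all }v\in\K,
\label{eq:exact}
\end{equation}
and such that the loss
\[
\rho(T,w)=\tfrac12\,|T-w-e(w)|^2
\]
satisfies $\frac12I\preceq\nabla_w^2\rho(T,w)\preceq2I$ for all $T\in[0,1]^J$ and $w\in\R^J$. If $\E T=\Gamma(v)$ with $v\in\K$, then $\pi(v)$ is the unique minimizer of $\E\rho(T,\cdot)$.
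\end{theorem}

\noindent\textit{Proof:}
By the extension theorem of \citet{whitney}, a function on a convex body whose derivatives up to order two extend continuously to the boundary is the restriction of a $C^2$ function on $\R^J$. Extend $\Gamma$ in this way. It is injective on the compact set $\K$ and a local diffeomorphism at each of its points, so it is a diffeomorphism on a bounded open neighborhood $U$ of $\K$. Fix a smooth function $\chi$ with compact support in $\Gamma(U)$ that equals one on $\Gamma(\K)$. For a polynomial map $\pi$, define
\[
\Psi(w)=w+\chi(w)\{\pi(\Gamma^{-1}(w))-w\},
\]
with $\Psi(w)=w$ outside the support of $\chi$. Then $\Psi\circ\Gamma=\pi$ on $\K$.

Polynomials with rational coefficients approximate $\Gamma$ and its first two derivatives uniformly on $U$. We can therefore make $\Psi$ as close to the identity in $C^2(\R^J)$ as we wish. Then $\Psi$ is a diffeomorphism of $\R^J$, and $e(w)=\Psi^{-1}(w)-w$ is arbitrarily small in $C^2$ and vanishes outside the support of $\chi$. This gives \eqref{eq:exact} and the Lipschitz bound.

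With $e'$ the Jacobian of $e$, we have
\[
\nabla_w^2\rho=(I+e')^T(I+e')+\sum_{l=1}^J\{w_l+e_l(w)-T_l\}\nabla^2e_l .
\]
The terms in braces are bounded on the support of $\chi$, which was fixed before $\pi$ was chosen. So the Hessian is uniformly close to $I$. Finally, $\E\rho(T,w)$ equals $\frac12|\Gamma(v)-\Psi^{-1}(w)|^2$ plus a constant, which proves the last statement. \hfill$\square$

\bigskip
We now define the estimator. Let $k$ be the degree of $\pi$, and let $\omega(\vt)$ be the vector of the
\[
r=\binom{d+k}{k}\le(d+1)^k
\]
monomials in $\vt$ of degree at most $k$. Then $\pi(A_a\vt)=Q_a\omega(\vt)$ for a known $J\times r$ matrix $Q_a$. We treat $\omega$ as a free parameter and compute
\begin{equation}
\widehat\omega\in\argmin_{\omega\in\R^r}\sum_a\rho(T_a,Q_a\omega),\qquad
\widehat v_a\in\argmin_{v\in\K}|\pi(v)-Q_a\widehat\omega|,\qquad
\widehat\vt\in\argmin_{\vt\in\R^d}\|\widehat v-A\vt\|_n .
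\label{eq:est}
\end{equation}
The first problem is convex, and at $\omega=\omega(\vt)$ with $\vt\in\Theta_B$ its objective is proportional to that of Example 2. The second has dimension at most five, and the third is linear least squares.

\begin{theorem}[Exponential tail bounds]\label{thm:tail}
Suppose that A.1--A.3 hold and $n\ge2$. For every $t>0$, each of the following holds with probability at least $1-e^{-t}$.
\begin{itemize}
\item[(a)] Even if the responses of up to $\varepsilon n$ clusters are altered arbitrarily,
\[
\Delta(\widehat\vt)^2\le C\Big(\frac{r+t}{n}+\varepsilon\Big).
\]
\item[(b)] Suppose that all covariate entries lie in $[-1,1]$ and that $|\vt_0|_1\le R$ for a given integer $R$. Add the constraints $|\omega|_1\le(1+R)^k$ and $|\vt|_1\le R$ to \eqref{eq:est}. Under the same contamination,
\[
\Delta(\widehat\vt)^2\le C(1+R)^k\sqrt{\frac{\log d+t}{n}}+C\varepsilon .
\]
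\item[(c)] Let $\kappa\ge1$ satisfy $\max_a|A_a\vt|^2\le\kappa\|A\vt\|_n^2$ for all $\vt$. Without contamination, one further least squares step from the estimator in (a) gives $\widehat\vt_1$ with
\[
\Delta(\widehat\vt_1)\le C\sqrt{\frac{d+t}{n}}+C\sqrt\kappa\,\frac{r\log n+t}{n}.
\]
\end{itemize}
Moreover, each of these bounds is attained by a deterministic polynomial-time estimator.
\end{theorem}

\noindent\textit{Proof:}
Write $v_0=A\vt_0$ and $w_0=\pi(v_0)$. Let $\W$ be the closed convex set of arrays $Q\omega$ with $\omega$ admissible. It contains $w_0$; in (b) this is because $|\omega(\vt_0)|_1\le(1+R)^k$. We write $\Pi_{\mathcal S}$ for the projection onto a closed convex set $\mathcal S$ in the norm $\|\cdot\|_n$.

\medskip\noindent\textit{Step 1: Concentration.}
Let $\xi$ be a centered array, independent across clusters, with $|\xi_a|\le K$. For a fixed array $w$, Hoeffding's inequality applied to the cluster averages gives
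\begin{equation}
\Pr(\langle\xi,w\rangle_n>x)\le\exp\{-nx^2/(2K^2\|w\|_n^2)\}.
\label{eq:hoeff}
\end{equation}
The unit sphere of a fixed subspace $\mathcal V$ has a $1/2$-net with at most $5^{\dim\mathcal V}$ points. Hence, with probability at least $1-e^{-t}$,
\begin{equation}
\|\Pi_{\mathcal V}\xi\|_n\le CK\sqrt{(\dim\mathcal V+t)/n}.
\label{eq:proj}
\end{equation}

\noindent\textit{Step 2: Parts (a) and (b).}
Let $\xi_a=-\nabla_w\rho(T_a,w_{0a})$, evaluated at the uncontaminated data. This array is bounded, and it is centered by \eqref{eq:exact}. Contamination changes it by an array of norm at most $C\sqrt\varepsilon$. Since $\widehat w=Q\widehat\omega$ minimizes the loss over $\W$, strong convexity gives
\begin{equation}
\tfrac14\|\widehat w-w_0\|_n^2\le\langle\xi,\widehat w-w_0\rangle_n+C\sqrt\varepsilon\,\|\widehat w-w_0\|_n .
\label{eq:basic}
\end{equation}
In (a), $\W$ is a subspace of dimension at most $r$, and we apply \eqref{eq:proj}. In (b), the entries of $A_a$ are at most $2$ in absolute value, so those of $Q_a$ are at most $C$. The inner product in \eqref{eq:basic} is at most $2(1+R)^k$ times the largest absolute inner product of $\xi$ with a column of $Q$. By \eqref{eq:hoeff}, the latter is at most $C\sqrt{(\log d+t)/n}$ with probability at least $1-e^{-t}$. In both cases we get the stated bound for $\|\widehat w-w_0\|_n^2$.

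By the definition of $\widehat v_a$, we have $|\pi(\widehat v_a)-w_{0a}|\le2|\widehat w_a-w_{0a}|$. Then \eqref{eq:exact} and Lemma \ref{lem:embed} give $|\widehat v_a-v_{0a}|\le C|\widehat w_a-w_{0a}|$. The last problem in \eqref{eq:est} projects $\widehat v$ onto a convex set containing $v_0$, so $\Delta(\widehat\vt)\le C\|\widehat w-w_0\|_n$.

\medskip\noindent\textit{Step 3: Part (c).}
Let $S(v)$ be the inverse Jacobian of $\Gamma$, which is bounded and Lipschitz on $\K$. Let $\bar v_a(\vt)$ be the point of $\K$ nearest to $A_a\vt$, and put $\bar v=\bar v(\widehat\vt)$. Define $\widehat\vt_1$ by regressing $v^*=\bar v+S(\bar v)\{T-\Gamma(\bar v)\}$ on $A$. With $\xi=T-\Gamma(v_0)$, Taylor's theorem gives
\[
v_a^*-v_{0a}=S(v_{0a})\xi_a+\{S(\bar v_a)-S(v_{0a})\}\xi_a+O(|\bar v_a-v_{0a}|^2).
\]
We bound the projections of the three terms onto the range of $A$, on the event from (a) that $\Delta(\widehat\vt)\le\varrho:=C\sqrt{(r+t)/n}$. By \eqref{eq:proj}, the first is at most $C\sqrt{(d+t)/n}$. The third is at most $C\sqrt\kappa\varrho^2$.

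For a fixed $\vt$ with $\Delta(\vt)\le\varrho$, the array $\{S(\bar v(\vt))-S(v_0)\}\xi$ is centered and its entries are at most $C\sqrt\kappa\varrho$. It is also Lipschitz as a function of $A\vt$. Apply \eqref{eq:proj} at each point of a $\varrho/\sqrt n$-net of $\{A\vt:\Delta(\vt)\le\varrho\}$, of size at most $(3\sqrt n)^d$. This bounds the second projection by $C\sqrt\kappa\varrho\sqrt{(d\log n+t)/n}$. Since $d\le r$, part (c) follows after replacing $t$ by $t+\log3$.

\medskip\noindent\textit{Step 4: Computation.}
To avoid evaluating the smooth extension, we use the Lipschitz extension of \citet{mcshane},
\[
\widetilde e_l(w)=\min_{v\in\K}\big\{\Gamma_l(v)-\pi_l(v)+\tfrac15|w-\pi(v)|\big\},\qquad l=1,\dots,J.
\]
It agrees with $e$ on $\pi(\K)$, and $\widetilde e$ has Lipschitz constant at most $\sqrt5/5<1/2$. The iteration
\begin{equation}
w\ \longleftarrow\ \Pi_\W\{T-\widetilde e(w)\}
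\label{eq:iter}
\end{equation}
is therefore a contraction. Its fixed point $\widetilde w$ satisfies $\langle T-\widetilde e(\widetilde w)-\widetilde w,\,w_0-\widetilde w\rangle_n\le0$. Since $\Gamma(v_0)=w_0+\widetilde e(w_0)$, this implies
\[
\tfrac12\|\widetilde w-w_0\|_n^2\le\langle T-\Gamma(v_0),\,\widetilde w-w_0\rangle_n .
\]
Thus $\widetilde w$ satisfies \eqref{eq:basic} with another bounded centered array, and Steps 2 and 3 apply to it. The same inequality shows that $\|\widetilde w\|_n\le C$, so $O(\log n)$ iterations from $w=0$ reach accuracy $1/n$.

By A.2, truncation and Riemann sums evaluate $\Gamma$ and its Jacobian to accuracy $\epsilon$ in time polynomial in $1/\epsilon$. All minimizations over $\K$ can be done on grids of polynomial size, because $J\le5$. We compute and round $T-\widetilde e(w)$ to accuracy $1/n$ in each iteration. The projections and the final regression are then rational least squares problems or, in (b), convex quadratic programs, which are solvable in polynomial time \citep{kozlov}. Since \eqref{eq:iter} is a contraction, the numerical errors add $O(1/n)$ to $\Delta$ in total, and this is absorbed in the bounds. \hfill$\square$

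\bigskip
Note that Theorem \ref{thm:tail} needs no identifiability condition. If $\|A\vt\|_n^2\ge\lambda|\vt|^2$ for all $\vt$ and there is no contamination, part (a) gives
\begin{equation}
\Pr(|\widehat\vt-\vt_0|>x)\le\exp(r-c\lambda nx^2),\qquad x>0.
\label{eq:expcons}
\end{equation}
So the regression coefficients and the variance components are jointly exponentially consistent. The estimated covariance matrix need not be positive semidefinite, but truncating its negative eigenvalues does not increase its Frobenius error.

We turn to binary responses, for which A.3(i) fails. From here on, constants may also depend on $m$.

\begin{itemize}
\item[\textit{A.4}] The response is binary, and $f$ is a distribution function that is concave on some half-line $[\theta_1,\infty)$.
\end{itemize}

The logit, probit and complementary log-log links satisfy A.2 and A.4. A single binary response confines the mean and variance of its linear predictor to a level curve of $F$. This curve is nearly a line for small variances and nearly a parabola for large ones. The next lemma makes two such curves cross exactly twice, so that one variance component stores one bit. It is proved in Appendix \ref{app:gadget}.

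\begin{lemma}\label{lem:gadget}
Under A.2 and A.4, there are an integer $L$, a rational $\tau$, and real numbers $\gamma_0,\gamma_0'$, $\delta\ge1$, $g_1\in(3,5)$ and $\epsilon_0>0$ with the following properties. Consider the five linear predictors
\begin{equation}
\gamma,\qquad\gamma',\qquad\gamma+b+Lu,\qquad\gamma'+b'+u/L,\qquad b'-\tau b,\qquad\text{where }u\sim N(0,g).
\label{eq:rows}
\end{equation}
The two values $(\gamma_0,\gamma_0',0,0,1)$ and $(\gamma_0,\gamma_0',\delta,\tau\delta,g_1)$ of $(\gamma,\gamma',b,b',g)$, called states $0$ and $1$, give the same five marginal success probabilities. Any point of $\R^4\times[0,\infty)$ that reproduces these probabilities to within $\epsilon\le\epsilon_0$ lies within $C\epsilon$ of one of the states. The probabilities and $\delta$ can be computed to accuracy $\epsilon$ in time polynomial in $1/\epsilon$.
\end{lemma}

\begin{theorem}[Hardness for binary responses]\label{thm:hard}
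Suppose that A.2 and A.4 hold. Fix $m\ge2$, and let $G$ be diagonal or unstructured. There are constants $B_0,c_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time estimator has either of the following properties, for any constant $K$.
\begin{itemize}
\item[(a)] It estimates the first regression coefficient with error less than $1/2$, with probability at least $2/3$, whenever A.1 holds with $B=B_0$, the model is $c_0d^{-2}$-identified, and $n\ge d^K$.
\item[(b)] It returns $\widehat\vt\in\Theta$ with $D(\widehat\vt)\le c_0$, with probability at least $2/3$, whenever A.1 holds with $B=B_0$ and $n\ge d^K$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof:}
We use two results on Boolean formulas in conjunctive normal form with three literals per clause, repetitions allowed. First, if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ \citep{vv}. Second, there is $\epsilon_1>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_1$ of the clauses \citep{almss}.

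\medskip\noindent\textit{Step 1: The design.}
Take a formula in which every variable occurs. For each clause, introduce two new Boolean variables $t'$ and $t''$ and require the number of true literals to equal $1+t'+2t''$. This equation has one solution $(t',t'')$ if the clause is satisfied, and none otherwise. If the clause has $j$ negated literals, the equation reads
\begin{equation}
\pm t_{l_1}\pm t_{l_2}\pm t_{l_3}-t_{l_4}-2t_{l_5}=1-j,
\label{eq:clause}
\end{equation}
where $t_1,\dots,t_q$ lists all the variables, old and new.

The model has fixed effects $\gamma,\gamma',b_1,b_1',\dots,b_q,b_q'$ and random slopes $u_1,\dots,u_q$ with variances $G_{ll}$. Each clause contributes a block of $18$ cluster types. Their first responses have the following predictors: the first two in \eqref{eq:rows}; the last three in \eqref{eq:rows} for each of $l_1,\dots,l_5$; and
\[
\pm b_{l_1}\pm b_{l_2}\pm b_{l_3}-b_{l_4}-2b_{l_5}.
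\]
For part (a) with unstructured $G$, we add for each $l<l'$ a type whose first two responses have predictors $\gamma+b_l+Lu_l$ and $\gamma+b_{l'}+Lu_{l'}$. All remaining responses have predictor zero. There are $M\le Cd$ types. We repeat each equally often, with $n\ge d^K$ and $n$ polynomial in $d$.

\medskip\noindent\textit{Step 2: Simulating the data.}
A solution of the equations \eqref{eq:clause} defines a parameter $\vt_0$: take $G$ diagonal and put $(\gamma,\gamma',b_l,b_l',G_{ll})$ in state $t_l$. Then A.1 holds with a constant $B_0$. Under $\vt_0$ all responses are independent. Their success probabilities are those of Lemma \ref{lem:gadget}, or $f((1-j)\delta)$, or $f(0)$. They are determined by the formula and \emph{do not depend on the solution}. Hence, without knowing a solution, we can generate in polynomial time a data set whose law is within $1/100$ of the true law in total variation.

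\medskip\noindent\textit{Step 3: Identification.}
Suppose that $\vt\in\Theta$ reproduces the $18$ probabilities of a block to within $\epsilon\le\epsilon_0$. By Lemma \ref{lem:gadget}, the parameters of each variable of the block are within $C\epsilon$ of a state. After decreasing $\epsilon_0$, this state is $\one\{b_l>1/2\}$. The last probability of the block shows that these states satisfy \eqref{eq:clause} up to $C\epsilon<1$. They satisfy it exactly, since both sides are integers.

Now let the solution be unique, and put $\epsilon=m\sqrt M\,D(\vt)$. Every coordinate of every $\Gamma(A_a\vt)$ is within $\epsilon$ of its true value. If $\epsilon\le\epsilon_0$, the states solve all the equations, so they are the true states. Thus $\beta$ and the diagonal of $G$ are within $C\epsilon$ of the truth in each coordinate. In the unstructured case the added types give $|G_{ll'}|\le C\epsilon$ as well. Indeed, the derivative of the last coordinate of $\Gamma$ in the covariance is the expected product of $f'$ at the two predictors (Appendix \ref{app:embed}), which is bounded away from zero on compact sets. So either $\epsilon>\epsilon_0$ or $|\vt-\vt_0|\le C\sqrt d\,\epsilon$. It follows that the model is $c_0d^{-2}$-identified for small enough $c_0$.

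\medskip\noindent\textit{Step 4: The reductions.}
Suppose that an estimator has property (a), and that the formula has exactly one satisfying assignment. Order the columns so that $b_l$ comes first, run the estimator on simulated data, and compare its output with $1/2$. Since $b_l\in\{0,\delta\}$ and $\delta\ge1$, this returns $t_l$ with probability at least $0.65$. Majority votes over $O(\log q)$ independent runs recover all the $t_l$ with probability at least $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$.

Suppose next that an estimator has property (b), and that the formula is satisfiable. If $D(\widehat\vt)\le c_0$, the fraction of blocks containing an error larger than $\epsilon_0$ is at most $18m^2c_0^2/\epsilon_0^2$. This is less than $\epsilon_1$ for small $c_0$. By Step 3, the assignment $\one\{\widehat b_l>1/2\}$ satisfies the clauses of all the other blocks. Given any formula, we run this procedure and accept if its assignment violates less than a fraction $\epsilon_1$ of the clauses. This solves the NP-hard problem above with one-sided error, so again $\mathrm{NP}=\mathrm{RP}$. \hfill$\square$

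\bigskip
The hard models are regular. Their covariates take values in a fixed finite set, each $x_{ij}$ has at most five nonzero entries, each $z_{ij}$ has at most one, and the true $G$ is diagonal with entries in $[1,5]$. The proof also shows that it is hard to decide whether a given coefficient is zero or at least one. The source of the hardness is that $G$ is unknown. When $s=z^TGz$ is known, $\int_0^{x^T\beta}F(\mu,s)\,d\mu-y\,x^T\beta$ is a convex and Fisher consistent loss for $\beta$.

Theorem \ref{thm:convex} also has a converse that needs no complexity assumption. Its proof begins with a subgradient argument of the kind used for convex surrogate losses by \citet{ramaswamy}.

\begin{theorem}[No convex loss]\label{thm:noconvex}
Take the logit or probit link and any $B>0$. Consider a cluster $y$ whose first response has predictor $\beta+u$, with $u\sim N(0,g)$, and whose other responses have predictor zero. There do not exist a polynomial map $\pi:\R^2\to\R^N$ and convex functions $\rho(y,\cdot):\R^N\to\R$ such that, for all $\vt,\vt_0\in[-B,B]\times[0,B]$, the point $\pi(\vt)$ minimizes $\E_{\vt_0}\rho(y,\cdot)$ exactly when $\vt$ and $\vt_0$ give the same law of $y$.
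\end{theorem}

\noindent\textit{Proof:}
Suppose that they exist. Let $\rho_0$ and $\rho_1$ be the losses for the two values of the first response, averaged over the other responses. Put $\vt_0=(B/2,0)$, $f_*=f(B/2)>1/2$ and $w_0=\pi(\vt_0)$. There are subgradients $a_j$ of $\rho_j$ at $w_0$ with $f_*a_1+(1-f_*)a_0=0$. If $F(\vt)\ne f_*$, then $\pi(\vt)$ has strictly smaller risk under $\vt$ than $w_0$ has. By convexity,
\[
\{F(\vt)-f_*\}\,(a_1-a_0)^T\{\pi(\vt)-w_0\}<0 .
\]
So the polynomial $P(\vt)=(a_0-a_1)^T\{\pi(\vt)-w_0\}$ has the strict sign of $F(\vt)-f_*$ wherever the latter is nonzero in the rectangle.

Let $h(s)$ solve $F(h(s),s)=f_*$. It is continuous on $[0,\infty)$ and real analytic on $(0,\infty)$. By continuity $P(h(s),s)=0$ for small $s$, and hence for all $s>0$. Let $V$ have distribution function $f$, and let $\Phi$ be the standard normal distribution function. For $x>0$, the function $\phi(x)=xh(x^{-2})$ solves $\E\Phi(\phi(x)-xV)=f_*$. Since $V$ is symmetric and has all moments, this equation extends $\phi$ to a smooth even function on $\R$.

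For a large even integer $j$, the function $R(x,v)=x^jP(v/x,x^{-2})$ is a nonzero polynomial, and $R(x,\phi(x))=0$ for $x>0$. This has two consequences. The continuous function $\phi$ is semialgebraic on $(0,1)$. Also, all derivatives of $R(x,\phi(x))$ vanish at zero, so by evenness $R(-x,\phi(x))$ tends to zero faster than every power of $x$. By its Puiseux expansion, a semialgebraic function with this property vanishes for all small $x>0$. Hence $P(-h(s),s)=0$ for large $s$, and by analyticity for all $s>0$. But for small $s$ the point $(-h(s),s)$ lies in the rectangle, and $F(-h(s),s)=1-f_*\ne f_*$. This is a contradiction. \hfill$\square$

\bigskip
To combine the results, fix $m\ge2$ and one of the two covariance structures. Call a family \eqref{eq:family} \emph{tractable} if, for each $B$, there are a randomized polynomial-time estimator and a constant $K$ such that $\Pr(|\widehat\vt-\vt_0|<\epsilon)\ge2/3$ whenever A.1 holds, the model is $\lambda$-identified, $0<\epsilon\le1$ and $n\ge\{d/(\lambda\epsilon)\}^K$. For a non-binary response, choose the cut points so that the three cells they define have positive $\nu$-measure.

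\begin{corollary}[Dichotomy]\label{cor:dich}
Assume A.2, and also A.4 if the response is binary. If $\mathrm{NP}\ne\mathrm{RP}$, the family is tractable if and only if the response takes at least three values.
\end{corollary}

\noindent\textit{Proof:}
The binary case is Theorem \ref{thm:hard}(a). Otherwise A.3(i) holds, by Lemma \ref{lem:three} below. In a $\lambda$-identified model $\vt_0$ is interior to $\Theta$. Letting $\vt\to\vt_0$ along lines and using the bounded derivative of $\Gamma$, we get $\|A\vt\|_n^2\ge c\lambda|\vt|^2$ for all $\vt\in\R^d$. Now apply \eqref{eq:expcons}, with $r\le(d+1)^k$. \hfill$\square$

\section{Illustrations}
\label{sec:ill}

We now check the assumptions in the common models and return to the estimators of Example 1.

\subsection{Linear, Poisson and binomial mixed effects regression}

\begin{lemma}\label{lem:three}
If $(-\infty,c_1]$, $(c_1,c_2]$ and $(c_2,\infty)$ all have positive $\nu$-measure, then the family \eqref{eq:family} satisfies $f_1'>0$ and A.3(i).
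\end{lemma}

The proof, in Appendix \ref{app:three}, is a total positivity argument \citep{karlin}. Direct differentiation shows that all derivatives of $f_1$ and $f_2$ are bounded for the normal family with identity link, the binomial family with logit link, and the Poisson, gamma and negative binomial families with log link and known dispersion. Theorem \ref{thm:tail} therefore applies to all of them, provided the binomial has at least two trials. In particular, recording each binary outcome twice, conditionally independently, turns a hard problem into a tractable one.

With the identity and log links the first two moments have closed forms, which already give simple moment estimators. There the gain is that our bounds allow arbitrarily corrupted responses and need no exponential moment of $y$. A Poisson response with a Gaussian random effect has no such moment. For the binomial model, closed-form moments are not available.

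\subsection{Logistic mixed effects regression}

The random intercept model, which is the logistic example of \citet{bratsberg}, satisfies A.3(ii). So does any model with random slopes on cluster-level covariates. Theorems \ref{thm:convex} and \ref{thm:tail} cover these models for every $m\ge2$. With unrestricted random-effect covariates, Theorem \ref{thm:hard} applies instead. Its instances with diagonal $G$ are in effect binary mixed logit models in the sense of \citet{mcfadden}.

The independence of the responses in those instances is not essential for part (b). Give each cluster type that involves $u_l$ a second response with predictor $b''+u_l+u''$, where the coefficient $b''$ and the independent slope $u''$ are new. In either state, increase the variance of $u''$ while adjusting $b''$ to keep the success probability at $1/2$. The covariance of the two responses is positive and continuous, and it tends to zero. Both states can therefore be made to give the same $2\times2$ table, with a fixed positive rational covariance. The proof of part (b) then goes through with a larger $B_0$.

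\subsubsection*{Example: MLE}

The next lemma, proved in Appendix \ref{app:mle}, shows that the obstacle in Theorem \ref{thm:hard}(a) is purely computational.

\begin{lemma}\label{lem:mle}
Suppose that A.1, A.2 and A.4 hold and that the model is $\lambda$-identified. Then, for $0<x\le1$, the MLE over $\Theta_B$ satisfies
\[
\Pr(|\widehat\vt_{\mathrm{ML}}-\vt_0|\ge x)\le(Cn)^d\exp(-\lambda nx^2/20),
\]
where $C$ depends only on $f$, $m$ and $B$.
\end{lemma}

On the models of Theorem \ref{thm:hard}(a), the MLE thus needs only $O(d^3\log d)$ clusters. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial number of clusters suffices for any polynomial-time method, whether it uses quadrature, a Laplace approximation, Monte Carlo sampling or a robust loss.

\subsubsection*{Example: Local optima of the MLE and the MDPDE}

Take five cluster types whose first responses have the predictors \eqref{eq:rows} and whose other responses have predictor zero, and let the truth be state $0$. Up to an additive constant, the population criterion of the MLE or the MDPDE is a positive combination of divergences between Bernoulli laws. Each divergence is locally comparable to a squared difference of probabilities. By Lemma \ref{lem:gadget}, the criterion has a nondegenerate minimum at each state.

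Now add a small proportion of clusters with predictor $b$. State $0$ becomes the only global minimum, while by the implicit function theorem a strict local minimum persists near state $1$. With $q$ disjoint copies and diagonal $G$, the criterion is a sum over the copies, so it has at least $2^q$ strict local minima. \citet{auer} used a similar product construction for a single neuron.

\section{Conclusions}

For GLMMs with independent clusters, known dispersion, smooth links and bounded linear predictor moments, the number of response values decides whether estimation is computationally feasible on all designs, provided that $\mathrm{NP}\ne\mathrm{RP}$. Three values let a response determine both the mean and the variance of its linear predictor. This is enough for a convex loss and for exponential consistency in polynomial time, with no separate hypothesis on the estimated variance components. With two values, the mean and the variance have to be separated by comparing different covariate patterns, and this can be as hard as satisfiability. General guarantees for fitting binary mixed models with many random slopes must therefore use more of the design than identifiability; A.3(ii) is one sufficient condition.

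The results have two limitations. The degree $k$ comes from an approximation argument and may be large, and Theorem \ref{thm:tail}(c) reaches the parametric order $\sqrt{d/n}$ only once $n$ exceeds a polynomial in $d$ and $\kappa$. We do not know whether this requirement can be removed. Also, the hardness result concerns worst-case designs with growing $q$. It would be useful to know whether binary models become tractable when the covariates have a smooth density.

\appendix

\section{Proof of Lemma \ref{lem:embed}}
\label{app:embed}

For a Gaussian vector $\theta$ with means $\mu_j$, variances $s_j$ and covariance $s_{12}$, and a smooth function $g$ whose derivatives grow at most exponentially, integration by parts gives
\[
\partial_{\mu_j}\E g=\E\,\partial_jg,\qquad\partial_{s_j}\E g=\tfrac12\E\,\partial_j^2g,\qquad\partial_{s_{12}}\E g=\E\,\partial_1\partial_2g .
\]
These formulas can be iterated, and the right-hand sides remain continuous at singular covariance matrices. So A.2 alone makes $\Gamma$ smooth up to the boundary.

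Suppose that A.3(i) holds. Twice the Jacobian determinant of $(\mu,s)\mapsto(F_1,F_2)$ is
\[
\E f_1'\,\E f_2''-\E f_2'\,\E f_1'',
\]
with all functions evaluated at $\mu+\sqrt s\zeta$. At $s=0$ this is $(f_1')^2(f_2'/f_1')'>0$. For $s>0$ we have $\E f_\ell''=s^{-1/2}\E(\zeta f_\ell')$, so it equals
\[
s^{-1/2}(\E f_1')^2\,\Cov_*(\zeta,\ f_2'/f_1'),
\]
where $\Cov_*$ refers to the normal law reweighted by $f_1'$. This is positive, because both arguments are strictly increasing in $\zeta$.

For every $s\ge0$, the function $F_1(\cdot,s)$ has positive derivative and maps $\R$ onto $(\inf f_1,\sup f_1)$. Each level set of $F_1$ is therefore a smooth graph over $s\in[0,\infty)$, and the positive determinant shows that $F_2$ increases strictly along it. Hence the first four coordinates of $\Gamma$ determine $(\mu_1,s_1,\mu_2,s_2)$. They do not depend on $s_{12}$, while the last coordinate has derivative $\E\{f_1'(\theta_1)f_1'(\theta_2)\}>0$ in $s_{12}$. So $\Gamma$ is injective, and its Jacobian is block triangular and invertible.

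Suppose instead that A.3(ii) holds. Fixing the first two coordinates of $\Gamma$ determines $\mu_1$ and $\mu_2$ as smooth functions of $s\in[0,\infty)$. It suffices to show that the third coordinate has positive derivative along this curve. Write $s=\sigma^2$ and $g_j(\zeta)=f_1(\mu_j+\sigma\zeta)$, so that the third coordinate is $\E(g_1g_2)$. Let a dot denote the derivative in $\sigma$ along the curve. Then $\dot g_1=f_1'(\mu_1+\sigma\zeta)(\dot\mu_1+\zeta)$ has mean zero. For $\sigma>0$ the function $g_2$ is strictly increasing, so
\[
\E(\dot g_1g_2)=\E\big[\dot g_1(\zeta)\{g_2(\zeta)-g_2(-\dot\mu_1)\}\big]>0 .
\]
Likewise $\E(g_1\dot g_2)>0$. At $s=0$ the derivative in $s$ is $f_1'(\mu_1)f_1'(\mu_2)>0$, since $\Cov(g_1,g_2)=sf_1'(\mu_1)f_1'(\mu_2)+O(s^2)$.

The two-sided Lipschitz bound follows by compactness, using the Jacobian for nearby points and injectivity for the others. \hfill$\square$

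\section{Proof of Lemma \ref{lem:gadget}}
\label{app:gadget}

\textit{Step 1: A level curve.}
Since $f$ is bounded and $f'>0$, it is not linear on any half-line. By A.4 we can therefore choose a rational $\theta_0>\theta_1$ with $f''(\theta_0)<0$ and $2f(\theta_0)>1+f(\theta_1)$. Put $f_*=f(\theta_0)>1/2$, and let $h(s)$ solve $F(h(s),s)=f_*$. Then $h$ is smooth on $[0,\infty)$, with
\[
h(0)=\theta_0,\qquad h'(0)=-f''(\theta_0)/\{2f'(\theta_0)\}>0 .
\]
We have $f(\theta_0+x)+f(\theta_0-x)\le2f_*$ for all $x\ge0$. This follows from concavity for $x\le\theta_0-\theta_1$, and it holds strictly for larger $x$ by the choice of $\theta_0$. Hence $F(\theta_0,s)<f_*$, and so $h(s)>\theta_0$, for all $s>0$.

Put $H(\sigma)=h(\sigma^2)$. Let $V$ have distribution function $f$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Since $F(\mu,\sigma^2)=\E\Phi((\mu-V)/\sigma)$, we get $H(\sigma)/\sigma\to z_*:=\Phi^{-1}(f_*)>0$ as $\sigma\to\infty$. With $U=(H(\sigma)-V)/\sigma$, implicit differentiation and bounded convergence give
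\[
H'(\sigma)=\frac{\E\{U\varphi(U)\}}{\E\varphi(U)}\longrightarrow z_* .
\]
In particular $H$ is Lipschitz on $[0,\infty)$. The ratio $\{H(\sigma)-\theta_0\}/\min(\sigma^2,\sigma)$ is continuous and positive, with positive limits at $0$ and $\infty$. Thus
\begin{equation}
H(\sigma)-\theta_0\ge c\min(\sigma^2,\sigma).
\label{eq:growth}
\end{equation}

\noindent\textit{Step 2: Exactly two crossings.}
For integers $L\to\infty$, choose rationals $\tau_L$ with $\tau_Lz_*L^3/h'(0)\to3$, and define
\[
E_L(\sigma)=\frac{L^2}{h'(0)}\Big[H(\sigma/L)-H(1/L)-\tau_L\{H(L\sigma)-H(L)\}\Big].
\]
By Step 1,
\[
E_L(\sigma)\longrightarrow(\sigma^2-1)-3(\sigma-1)=(\sigma-1)(\sigma-2)
\]
uniformly on compact subsets of $[0,\infty)$, and the derivatives converge uniformly on compact subsets of $(0,\infty)$. By \eqref{eq:growth} and the Lipschitz property,
\[
E_L(\sigma)\ge c\,\sigma\min(\sigma,L)-C(1+\sigma),
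\]
with constants independent of $L$. So there is $\sigma_*\ge3$ such that $E_L(\sigma)\ge\sigma$ whenever $\sigma,L\ge\sigma_*$.

Fix a large $L$ and put $\tau=\tau_L$. Then $E_L$ has exactly two zeros on $[0,\infty)$, and both are simple. One is $\sigma=1$, and the other, $\sigma_1$, is close to $2$. Set
\[
\gamma_0=H(L),\qquad\gamma_0'=H(1/L),\qquad g_1=\sigma_1^2,\qquad\delta=H(L\sigma_1)-H(L).
\]
For large $L$ we have $g_1\in(3,5)$ and $\delta\ge1$. In both states the five probabilities are $f(\gamma_0),f(\gamma_0'),f_*,f_*,f(0)$. The numbers $\gamma_0,\gamma_0',\sigma_1$ and $H(L\sigma_1)$ are simple roots, in fixed bounded intervals, of functions that can be evaluated by quadrature and grid search. This gives the statement on computation.

\medskip\noindent\textit{Step 3: Stability.}
The derivative of $x\mapsto F(H(\sigma)+x(1+\sigma),\sigma^2)$ is positive and jointly continuous. As $\sigma\to\infty$ it tends to $\varphi(z_*+x)$, uniformly in $|x|\le1$. It is therefore bounded below on $[-1,1]\times[0,\infty)$ by a positive constant. By monotonicity in $\mu$, for small $\epsilon$,
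\[
|F(\mu,\sigma^2)-f_*|\le\epsilon\quad\Longrightarrow\quad|\mu-H(\sigma)|\le C\epsilon(1+\sigma).
\]
Now suppose that $(\gamma,\gamma',b,b',\sigma^2)$ reproduces the five probabilities to within $\epsilon$. Then $\gamma-\gamma_0$, $\gamma'-\gamma_0'$ and $b'-\tau b$ are $O(\epsilon)$, and
\[
b=H(L\sigma)-H(L)+O(\epsilon(1+\sigma)),\qquad b'=H(\sigma/L)-H(1/L)+O(\epsilon(1+\sigma)).
\]
Hence $|E_L(\sigma)|\le C\epsilon(1+\sigma)$. For small $\epsilon$ this forces $\sigma<\sigma_*$. As both zeros are simple, $\sigma$ is within $C\epsilon$ of $1$ or $\sigma_1$, and the last display gives the same accuracy for $b$ and $b'$. \hfill$\square$

\section{Proof of Lemma \ref{lem:three}}
\label{app:three}

Both claims are unaffected by a reparametrization with positive derivative, so we differentiate in the natural parameter $\psi$. First, $f_1'=\Cov(y,\one\{y>c_1\})>0$. Let $I_0<I_1<I_2$ be the three cells, and put $M_l(\psi)=\int_{I_l}e^{y\psi}\,d\nu(y)$. By the Vandermonde formula, the Wronskian of $(M_0,M_1,M_2)$ is
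\[
\int_{I_0\times I_1\times I_2}(y_1-y_0)(y_2-y_0)(y_2-y_1)\,e^{(y_0+y_1+y_2)\psi}\,d\nu^{\otimes3}>0 .
\]
Dividing the three functions by their sum multiplies the Wronskian by a positive factor. Passing from the resulting cell probabilities to $(1,f_1,f_2)$ is a triangular transformation with determinant one. Hence $f_1'f_2''-f_2'f_1''>0$, which is A.3(i). \hfill$\square$

\section{Proof of Lemma \ref{lem:mle}}
\label{app:mle}

In a $\lambda$-identified model $A$ is injective, so $\Theta_B$ is compact and the MLE exists. In the norm $\max_a|A_a\vt|$, the set $\Theta_B$ has a $1/n$-net of at most $(Cn)^d$ of its own points. The probability of each outcome of a cluster is a positive smooth function of the mean vector and covariance matrix of its predictors, and these range over a fixed compact convex set. So moving to the nearest net point changes the total log-likelihood $\ell$ by at most $C$, and $D$ by at most $C/n$.

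If $|\widehat\vt_{\mathrm{ML}}-\vt_0|\ge x$, some net point $\vt$ therefore satisfies
\[
\ell(\vt)\ge\ell(\vt_0)-C,\qquad D(\vt)^2\ge\lambda x^2/2-C/n^2 .
\]
Let $\mathrm{TV}_i$ be the total variation distance between the laws of cluster $i$ under $\vt$ and $\vt_0$. The five coordinates of $\Gamma$ are probabilities of events, so $\sum_i\mathrm{TV}_i^2\ge nD(\vt)^2/5$. The Hellinger affinity of these two laws is at most $\exp(-\mathrm{TV}_i^2/2)$. Markov's inequality for $\exp[\{\ell(\vt)-\ell(\vt_0)\}/2]$ now gives
\[
\Pr\{\ell(\vt)\ge\ell(\vt_0)-C\}\le e^{C/2}\exp\{-nD(\vt)^2/10\}.
\]
A union bound over the net completes the proof. \hfill$\square$

\end{document}
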